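# A sharp threshold for learning Bayesian network skeletons under an adjacency margin

Claude

*Autonomous unpublished manuscript*

**Abstract** The Max-Min Parents and Children algorithm (MMPC) finds the skeleton of a discrete Bayesian network on $n$ variables with about $n^2$ statistical calls, provided that its candidate sets stay small. We ask when this can be guaranteed and whether another method could do better. We assume that adjacent variables have conditional mutual information at least $\lambda$ given every set of other variables, and we locate a threshold at $\lambda\approx 1/\log n$.

For binary networks with no degree bound, MMPC with a suitable test threshold takes polynomial time when $\lambda=\Omega(1/\log n)$, while every algorithm needs superpolynomially many samples when $\lambda=o(1/\log n)$. For networks of bounded degree the sample obstacle disappears, but our main theorem shows that the threshold remains. With fixed in-degree $d$ and polylogarithmically many values per variable, MMPC has cost $n^{2+o(1)}$ when $\lambda\ge(\log n)^{-1+\epsilon}$. When $\lambda\le(\log n)^{-1-\epsilon}$, every statistical query algorithm has cost $n^{\Omega(d)}$, even if it need only produce candidate sets of size $n^{1-\epsilon}$. Finally, when $\lambda$ and the number of values are constant, we recover the skeleton in $O(n^{1.6})$ operations from $O(\log n)$ samples.

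**Keywords** Bayesian networks · Structure learning · Strong faithfulness · Statistical queries

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph and one conditional probability table per variable. Learning the graph from data is a basic step in probabilistic modeling and causal discovery. If every variable has at most $d$ parents, a search over conditioning sets, as in the PC algorithm (Spirtes, Glymour & Scheines, 2000), finds the skeleton with $O(n^{d+2})$ independence tests. For thousands of variables, the exponent must not grow with $d$.

Tsamardinos, Brown and Aliferis (2006) reached that scale with Max-Min Hill-Climbing. Its first stage, MMPC, grows a set of candidate neighbors for each variable and conditions only on subsets of that set. Their complexity bound is quadratic in $n$, but it rests on the empirical observation that the candidate sets are about as large as the true neighborhoods. When is such behavior guaranteed? When it fails, could a better heuristic restore it?

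We study these questions under the quantitative form of the property that MMPC uses: no conditioning set brings the association between two adjacent variables below a margin $\lambda$. A known entropy argument then bounds the candidate sets, and gives running time $n^2\exp(O(\ln^2 q/\lambda))\log n$ for $q$-valued variables (Theorem 1). We show that the exponential dependence on $1/\lambda$ is necessary, and that for constant $\lambda$ and $q$ the factor $n^2$ is not.

1. For constant $\lambda$ and $q$, the skeleton can be found in $O(n^{1.6})$ operations (Theorem 2). This is less than the cost of examining every pair once.
2. Without a degree bound, every algorithm needs $2^{\Omega(1/\lambda)}$ samples, already for binary variables (Theorem 3).
3. With in-degree $d$, total degree at most $3d$, and $q$ polynomial in $1/\lambda$, few samples suffice. Nevertheless, every statistical query algorithm has cost at least $\min\{n^{\Omega(d)},\exp(\lambda^{-1+o(1)})\}$ (Theorem 4).

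The third statement is the main result. Its two terms have the form of the costs of PC and of MMPC. The hard networks are faithful, and every edge remains visible under every conditioning set.

Section 2 gives definitions. Sections 3 and 4 present the algorithms, and Sections 5 and 6 the lower bounds. Sections 7 to 9 discuss related work, the comparison with PC, and limitations. The proofs are in the appendices.

## 2. Background

Let $\mathbf V$ be a set of $n$ variables, each with at most $q$ values. A *Bayesian network* is a DAG $G$ on $\mathbf V$ together with a distribution $P$ in which every variable $T$ is independent of its non-descendants given its parents $\mathbf{Pa}_T$. The set of parents and children of $T$ is $\mathbf{PC}_T$. The *skeleton* is the undirected graph of adjacencies. The network is *faithful* if $P$ has no conditional independencies beyond those entailed by $G$. Entropy $H$ and mutual information $I$ use natural logarithms. Throughout, $0<\lambda\le\ln2$.

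**Definition 1.** A network has *adjacency margin* $\lambda$ if
$$I(X;Y\mid\mathbf Z)\ge\lambda$$
for all adjacent $X,Y$ and all $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$. It has *orientation margin* $\lambda$ if the same inequality holds for every unshielded triple $X-W-Y$ and every such $\mathbf Z$ that contains $W$ when $W$ is a collider and omits $W$ otherwise.

These are quantitative forms of adjacency- and orientation-faithfulness (Ramsey, Spirtes & Zhang, 2006). They are discrete counterparts of the restricted strong faithfulness of Uhler et al. (2013), here with no limit on $|\mathbf Z|$. Algorithms are given $\lambda$.

Most structure learners see the data only through counts. The next model covers any such learner whose correctness rests on the counts being accurate (Kearns, 1998; Feldman et al., 2017).

**Definition 2.** A *statistical query* of tolerance $\tau$ specifies a function $\phi$ of all $n$ variables, with values in $[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E_P\phi$. An algorithm making $M$ such queries has *cost* $M/\tau$. It may be adaptive and randomized, and its other computation is unrestricted.

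## 3. Time complexity of the Max-Min Parents and Children algorithm

We measure association by the empirical conditional mutual information $\hat I$, which equals $G^2/2N$ for $N$ training cases. We declare independence when $\hat I<\lambda/2$. The original implementation uses $p$-values at a fixed significance level. Otherwise, Algorithm 1 is the procedure of Tsamardinos et al. (2006).

**Algorithm 1** MMPC for all targets

1. For each $T$, set $\mathbf{CPC}_T=\emptyset$ and perform Lines 2 and 3.
2. *Forward phase.* Find the $X\notin\mathbf{CPC}_T\cup\{T\}$ that maximizes $\min_{\mathbf Z\subseteq\mathbf{CPC}_T}\hat I(X;T\mid\mathbf Z)$. If this value is at least $\lambda/2$, add $X$ to $\mathbf{CPC}_T$ and repeat.
3. *Backward phase.* Remove each $X$ for which $\hat I(X;T\mid\mathbf Z)<\lambda/2$ for some $\mathbf Z\subseteq\mathbf{CPC}_T\setminus\{X\}$.
4. Output the pairs $\{X,T\}$ with $X\in\mathbf{CPC}_T$ and $T\in\mathbf{CPC}_X$.

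**Theorem 1.** *Let the network have adjacency margin $\lambda$, and put $\ell=\lfloor4\ln q/\lambda\rfloor$. With $N=q^{O(\ell)}\ln(n/\delta)$ cases, the following hold with probability at least $1-\delta$:*

- *No candidate set ever has more than $\ell$ members.*
- *Algorithm 1 returns the skeleton after $O(n^22^\ell)$ calls, in time $n^2q^{O(\ell)}\ln(n/\delta)$.*

*The algorithm can also be run with statistical queries, at cost $n^2q^{O(\ell)}$. If the network also has orientation margin $\lambda$, its v-structures can be found within the same bounds.*

The proof is in Appendix A. The minimum in Line 2 includes $\mathbf Z=\mathbf{CPC}_T$, so every admitted variable uses up a fixed part of the entropy of $T$. This is the potential argument that Bresler (2015) used for Ising models.

## 4. A subquadratic algorithm

The potential argument does not need the best candidate. Any candidate with non-negligible conditional association will do. This freedom lets us replace the $n$ scans in Line 2 by one approximate correlation search for all targets together.

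Regard functions of a training case as vectors in $[-1,1]^N$, and let $\langle f,g\rangle$ be the average of $fg$ over the cases. If $T$ has current candidate set $\mathbf Z$, its *features* are the vectors
$$f=s(\mathbf Z)\,\bigl(\mathbf 1[T=t]-\hat P(t\mid\mathbf Z)\bigr).$$
Here $t$ is any value of $T$, $s$ is any $\pm1$-valued function, and $\hat P$ is the empirical distribution. The constant $\theta>0$ below depends only on $\lambda$ and $q$.

**Algorithm 2** Batched MMPC

1. Set every $\mathbf{CPC}_T=\emptyset$ and call every target open.
2. Run the search of Lemma 3 (Appendix B) between the features of all open targets and all indicators $\mathbf 1[X=x]$. A feature of $T$ may not be paired with an indicator of $T$.
3. For each open $T$, if a pair with $|\langle f,\mathbf 1[X=x]\rangle|\ge\theta$ was found for one of its features, add one such $X$ to $\mathbf{CPC}_T$. Otherwise close $T$.
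4. If some target is open, return to Line 2.
5. Perform Lines 3 and 4 of Algorithm 1.

**Theorem 2.** *Fix $\lambda$ and $q$. For every network with adjacency margin $\lambda$, Algorithm 2 returns the skeleton with probability at least $1-1/n$, using $O(\log n)$ cases and $O(n^{1.6})$ arithmetic operations. If the network also has orientation margin $\lambda$, its v-structures can be found within the same bounds.*

Trying every sign function $s$ is essential to the proof. It keeps the correlation being sought bounded below by a constant that does not shrink as $\mathbf Z$ grows.

## 5. Sample complexity

The sample size in Theorem 1 is exponential in $1/\lambda$. Without a degree bound, this cannot be avoided.

**Theorem 3.** *There are absolute constants $c,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$ and $n\ge1/\lambda$. Any algorithm that finds the skeleton of every binary network with adjacency margin $\lambda$, with probability at least $2/3$, needs at least $2^{c/\lambda}$ cases.*

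The proof is in Appendix C. Decreasing $\lambda$ only enlarges the class of networks, so Theorems 1 and 3 give the following.

**Corollary 1.** *Consider binary networks with adjacency margin $\lambda=\lambda(n)$ and no degree bound. If $\lambda=\Omega(1/\log n)$, Algorithm 1 finds the skeleton in polynomial time. If $\lambda=o(1/\log n)$, no algorithm finds it from polynomially many cases.*

## 6. Networks of bounded degree

The networks behind Theorem 3 have in-degree of order $1/\lambda$. MMPC was designed for sparse networks, where $q^{O(d)}\lambda^{-4}\log n$ cases suffice in principle. One might expect a better heuristic to exploit this sparsity. The next theorem shows that the threshold stays in the same place.

**Theorem 4.** *Fix $d\ge8$. There are constants $C,\lambda_0>0$ such that, for all sufficiently large $n$ and all $\lambda\le\lambda_0$, some probability distribution over networks on $n$ variables has the following properties.*

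1. *Every network in its support has in-degree at most $d$, total degree at most $3d$, and at most $\lambda^{-C}$ values per variable. It is strictly positive and faithful, and has adjacency and orientation margin $\lambda$.*
2. *Suppose an algorithm makes at most $M$ statistical queries of tolerance $\tau$ and outputs at most $E$ pairs of variables. For a valid choice of answers, the expected fraction of true edges included in its output is at most*
$$E\,n^{-2+o(1)}+\frac M\tau\left(n^{-(d-7)/6+o(1)}+\exp\Bigl(-\frac1{\lambda\ln^C(1/\lambda)}\Bigr)\right).$$

*The $o(1)$ terms are uniform in $\lambda$.*

**Corollary 2.** *Fix $d\ge8$ and $0<\epsilon<1$. Consider networks with in-degree at most $d$, total degree at most $3d$, at most $(\ln n)^{2C}$ values per variable, and adjacency margin $\lambda$.*

1. *If $\lambda\ge(\ln n)^{-1+\epsilon}$, Algorithm 1 finds the skeleton in time, and at statistical query cost, $n^{2+o(1)}$.*
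2. *If $\lambda\le(\ln n)^{-1-\epsilon}$, every statistical query algorithm that finds the skeleton with probability $2/3$ has cost at least $n^{(d-7)/6-o(1)}$. The same cost is needed to produce candidate sets of size $n^{1-\epsilon}$ that contain a constant fraction of the edges in expectation.*

Part 1 is Theorem 1. Part 2 is Theorem 4 with $\lambda=(\ln n)^{-1-\epsilon}$ and $E=n^{2-\epsilon}$.

It is not enough to plant one hard variable in an otherwise easy network. Fix a topological order and let $X$ precede $T$. The Markov condition gives
$$I(X;T\mid\mathbf{Pa}_X)\le I(X;T\mid\text{all predecessors of }X),$$
and the right sides sum to at most $\ln q$. Thus, once the parents of earlier variables are known, only $O(\ln q/\lambda)$ of those variables remain plausible parents of $T$. We therefore hide the whole network, including the place where it begins.

The construction in Appendix D has three parts.

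- **A hidden computation.** Each gate of a circuit is replaced by a block of variables holding additive shares of its state. The blocks are hard to locate.
- **A shared table.** Variables display random entries of a table of size about $1/\lambda$. This creates associations that have nothing to do with adjacency, and a small conditioning set cannot remove them.
- **Masked edges.** Each true edge carries a further dependence, masked by a secret function of the table. The table contains an error-correcting code. A conditioning set that reveals enough to remove the first kind of association therefore exposes the second.

The first variables must display table entries before the circuit is large enough to hold the table. For this reason the table is generated on demand and completed later by interpolation.

## 7. Related work

Chickering, Heckerman and Meek (2004) proved that finding an optimal network is NP-hard in the large-sample limit. Their distributions involve hidden variables and need not be faithful to a DAG on the observed ones. For undirected models, Bresler, Gamarnik and Shah (2014) proved $n^{\Omega(d)}$ statistical query bounds, and Klivans and Meka (2017) gave a reduction from sparse noisy parity. These constructions use parities, whose edges have no marginal association and hence no margin. Franquesa Monés, Zhang and Uhler (2026) bound the number of exact independence tests in terms of the largest undirected clique of the essential graph. Their model does not charge for the size of a conditioning set.

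Among positive results, Kalisch and Bühlmann (2007) analyze PC under strong faithfulness for Gaussian data. Brenner and Sontag (2013) give sample bounds for a score under an edge-strength assumption. Gao and Aragam (2021) obtain polynomial time from entropy conditions, including one that makes greedy search always prefer a true member of the Markov boundary. The Three Phase Dependency Analysis algorithm (Cheng et al., 2002) uses $O(n^4)$ calls under a monotonicity assumption, which Chickering and Meek (2003) showed to be very restrictive. We know of no earlier result that locates the margin at which the exponent must begin to grow with the degree.

Several of our tools are borrowed. The correctness part of Theorem 1 follows Tsamardinos et al. (2006). Lemma 2 adapts the correlation search of Valiant (2015) and of Karppa, Kaski and Kohonen (2018). That search requires few correlated pairs, which a network need not have; Lemma 3 removes the requirement for our purpose. The random signs in Theorem 3 are a standard device in distribution testing (Paninski, 2008; Canonne et al., 2018). Theorem 4 uses polynomial secret sharing (Shamir, 1979), circuits with shared wires (Ishai, Sahai & Wagner, 2003), and the Fourier method for statistical queries (Blum et al., 1994).

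## 8. PC vs. MMPC

Tsamardinos et al. (2006) contrast two strategies. PC exhausts the small conditioning sets, while MMPC commits to a candidate set and conditions within it. Our results describe the worst-case merits of each.

Fix $d$, let $q\le\lambda^{-C}$, and let $1/\lambda$ be at most polylogarithmic in $n$. Testing all conditioning sets of size at most $d$ has statistical query cost $n^{d+2+o(1)}$. The better of the two strategies therefore costs at most
$$\min\Bigl\{n^{d+2+o(1)},\ n^2\exp\bigl(O(\lambda^{-1}\ln^2(1/\lambda))\bigr)\Bigr\}.$$
By Theorem 4, every statistical query algorithm costs at least a constant times
$$\min\Bigl\{n^{(d-7)/6-o(1)},\ \exp\bigl(\lambda^{-1}\ln^{-C}(1/\lambda)\bigr)\Bigr\}.$$
So no such algorithm, whether constraint-based, score-based or hybrid, has cost $n^{o(d)}\exp(\lambda^{-1+\epsilon})$ for a fixed $\epsilon>0$.

## 9. Limitations and conclusions

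Theorem 4 is unconditional, but it concerns statistical query algorithms only. Its shares satisfy linear equations that an algebraic method could exploit on raw data. Its variables have polylogarithmically many values at the threshold, and we have not located the threshold for binary networks of bounded degree. The constant $1/6$ is not optimized, and the exponent $(d-7)/6$ exceeds 2 only for $d\ge20$.

The constants in Theorem 2 are enormous, so Algorithm 2 is not a practical proposal. A margin over all conditioning sets is also a strong assumption. It limits the upper bounds and strengthens the lower bounds.

Within these limits, the entropy bound on the candidate sets of MMPC reflects the difficulty of the problem itself. It gives efficient learning down to a margin of about $1/\log n$. Below that margin the obstacle is statistical in general, and computational when the degree is bounded.

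## Appendix A: Proof of Theorem 1

**Lemma 1.** *For $a,b\in[0,1]^R$ and $H(a)=-\sum_i a_i\ln a_i$, we have $|H(a)-H(b)|\le\sqrt{R\|a-b\|_1}$.*

**Proof:** Since $\int_0^1(1+\ln u)^2du=1$, Cauchy–Schwarz gives $|u\ln u-v\ln v|\le\sqrt{|u-v|}$. Sum over the coordinates and apply Cauchy–Schwarz again. ∎

**Proof of Theorem 1:** Put $R=q^{\ell+2}$. For $|\mathbf Z|\le\ell$, the quantity $I(X;T\mid\mathbf Z)$ is a signed sum of four entropies of tables with at most $R$ cells. By Lemma 1, knowing each cell to within $\lambda^2/(256R^2)$ determines it to within $\lambda/4$. Each cell is one statistical query. Alternatively, by Hoeffding's inequality and a union bound,
$$N=O\bigl(R^4\lambda^{-4}\ell\ln(nq/\delta)\bigr)\tag{1}$$
cases give this accuracy for all such cells with probability $1-\delta$. Since $1/\lambda=O(\ell)$, these requirements have the stated form. Assume this accuracy from now on.

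While $|\mathbf{CPC}_T|\le\ell$, each admitted $X$ has $I(X;T\mid\mathbf{CPC}_T)\ge\lambda/4$. By the chain rule, $\ell+1$ admissions would give $H(T)\ge(\ell+1)\lambda/4>\ln q$. Hence there are at most $\ell$ admissions, and the bounds on calls and time follow.

Every estimate for an adjacent pair is at least $3\lambda/4$. So each member of $\mathbf{PC}_T$ is admitted and never removed. If $X$ and $T$ are not adjacent, one of them, say $X$, is a non-descendant of the other. Then $I(X;T\mid\mathbf{Pa}_T)=0$, so $X\notin\mathbf{CPC}_T$ after Line 3. Thus Line 4 outputs the skeleton.

For an unshielded triple $X-W-Y$, search the subsets of $\mathbf{PC}_X$ and of $\mathbf{PC}_Y$ for a set with $\hat I(X;Y\mid\mathbf Z)<\lambda/2$. One of the two parent sets qualifies. Any set found has $I(X;Y\mid\mathbf Z)<\lambda$. Under the orientation margin, it omits $W$ exactly when $W$ is a collider. ∎

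## Appendix B: Proof of Theorem 2

Put $\eta=1/200$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with failure probability below any prescribed inverse polynomial. We use the fact that $m\times m$ matrices can be multiplied in $O(m^{2.38})$ operations (Coppersmith & Winograd, 1990).

**Lemma 2.** *Fix $0<\rho<1$. Suppose we are given two lists of $O(n)$ vectors in $[-1,1]^N$, and only $\tilde O(n^{1+\eta})$ pairs, one vector from each list, satisfy $|\langle f,g\rangle|\ge\rho^{4/\eta}$. Then all pairs with $|\langle f,g\rangle|\ge\rho$ can be listed with high probability in $\tilde O(n^{1.597}+Nn^{1.23})$ operations.*

**Proof:** Call a pair *heavy* if it reaches $\rho^{4/\eta}$ and *strong* if it reaches $\rho$. Let $p=\lceil\eta\ln n/(4\ln(1/\rho))\rceil$. Then $\rho^p=\Theta(n^{-\eta/4})$, and a pair that is not heavy has $|\langle f,g\rangle|^p\le1/n$.

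We describe a filter for two lists of at most $b^3=O(n)$ vectors. Split each list into at most $b^2$ groups of size at most $b$. Draw $D=\lceil bn^\eta\rceil$ independent uniform $p$-tuples of coordinates. Let $\tilde f\in[-1,1]^D$ list the products of $f$ over these tuples. With high probability, every pair satisfies
$$c_{fg}:=D^{-1}\tilde f^{\top}\tilde g=\langle f,g\rangle^p+O\bigl(\sqrt{\ln n/D}\bigr).$$
Choose independent uniform signs $\xi_f,\xi_g$. For groups $A$ and $B$ put
$$S(A,B)=\sum_{f\in A,\,g\in B}\xi_f\xi_gc_{fg}^2=D^{-2}\operatorname{tr}\Bigl[\Bigl(\sum_{f\in A}\xi_f\tilde f\tilde f^\top\Bigr)\Bigl(\sum_{g\in B}\xi_g\tilde g\tilde g^\top\Bigr)\Bigr].$$

If $A\times B$ contains no heavy pair, then every $c_{fg}^2=O(\ln n/D)$. Applying Hoeffding's inequality over $g$ and then over $f$ gives $|S|=O(n^{-\eta}\ln^2n)$ with high probability.

If $A\times B$ contains a strong pair $(f,g)$, the average of $\xi_f\xi_gS$ over the four choices of $\xi_f,\xi_g$ is $c_{fg}^2\ge\rho^{2p}/4=\Theta(n^{-\eta/2})$. So $|S|\ge\rho^{2p}/4$ with probability at least $1/4$.

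Repeat the choice of signs $O(\ln n)$ times, and keep the pairs of groups that ever reach $\rho^{2p}/4$. With high probability every strong pair survives, and every pair of groups kept contains a heavy pair.

Each group sum is a $D\times b$ by $b\times D$ matrix product. All the scores together form a $b^2\times D^2$ by $D^2\times b^2$ product. The filter therefore costs $\tilde O(b^{4.76}n^{2\eta})$.

Apply it first with $b=\Theta(n^{1/3})$, at cost $\tilde O(n^{1.597})$. Apply it again with $b=\Theta(n^{1/9})$ inside each of the $\tilde O(n^{1+\eta})$ surviving pairs of groups, at total cost $\tilde O(n^{1.55})$. Finally, check the $\tilde O(n^{1+\eta+2/9})$ remaining pairs of vectors directly. ∎

**Lemma 3.** *For each fixed $0<\rho<1$ there is a constant $\theta>0$ with the following property. Suppose we are given any two lists of $O(n)$ vectors in $[-1,1]^N$, where each $f$ in the first has $O(1)$ forbidden partners in the second. Within the operation bound of Lemma 2 and with high probability, we can find an allowed $g$ with $|\langle f,g\rangle|\ge\theta$ for every $f$ that has an allowed $g$ with $|\langle f,g\rangle|\ge\rho$.*

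**Proof:** Set $\theta_{200}=\rho$, $\theta_{j-1}=\theta_j^{4/\eta}$, and $\theta=\theta_1$. Order the $m$ vectors of the second list at random, and let $\mathcal G_j$ consist of the first $\lceil m^{j\eta}\rceil$.

In round $j=1,\dots,200$, apply Lemma 2 with threshold $\theta_j$ to $\mathcal G_j$ and the vectors $f$ not yet retired. Retire each $f$ for which an allowed partner is found. The last round handles every remaining $f$ that has an allowed partner at level $\rho$.

It remains to check the hypothesis of Lemma 2. In round 1 there are only $O(n^{1+\eta})$ pairs. In a later round $j$, a remaining $f$ has no allowed partner at level $\theta_{j-1}$ in $\mathcal G_{j-1}$. That set is a uniformly random $\Omega(n^{-\eta})$ fraction of $\mathcal G_j$. With high probability, every $f$ with this property has only $O(n^\eta\ln n)$ such partners in $\mathcal G_j$. The forbidden pairs add $O(n)$ in total. ∎

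**Proof of Theorem 2:** For a target $T$ with candidate set $\mathbf Z$ and another variable $X$, let
$$\Delta=\sum_{x,t,z}\bigl|\hat P(x,t,z)-\hat P(x,z)\hat P(t\mid z)\bigr|.$$
This is the average $\ell_1$ distance between the empirical laws of $X$ given $(T,\mathbf Z)$ and given $\mathbf Z$. Pinsker's inequality, Lemma 1 and Jensen's inequality give
$$\Delta^2/2\le\hat I(X;T\mid\mathbf Z)\le\sqrt{q\Delta}.$$
For the feature $f$ defined by $(s,t)$,
$$\langle f,\mathbf 1[X=x]\rangle=\sum_zs(z)\bigl(\hat P(x,t,z)-\hat P(x,z)\hat P(t\mid z)\bigr),$$
which vanishes if $X\in\mathbf Z$. If $\hat I\ge\lambda/2$, some choice of $x,t,s$ makes this at least $\rho:=\lambda^2/(4q^3)$. We use Lemma 3 with this $\rho$.

Every admitted variable has $\Delta\ge\theta$, and hence $\hat I\ge\theta^2/2$. The chain rule for $\hat P$ bounds every candidate set by the constant $\ell'=\lfloor2\ln q/\theta^2\rfloor$. There are thus $O(1)$ rounds, each with $O(n)$ features.

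When $T$ is closed, every $X\notin\mathbf{CPC}_T\cup\{T\}$ has $\hat I(X;T\mid\mathbf{CPC}_T)<\lambda/2$. By (1) with $\ell'$ in place of $\ell$, a sample of $O(\log n)$ cases makes all relevant estimates accurate to within $\lambda/4$. Hence $\mathbf{PC}_T\subseteq\mathbf{CPC}_T$. The remaining steps, including orientation, are correct as in Theorem 1 and take $O(nN)$ operations. ∎

## Appendix C: Proof of Theorem 3

For $\pm1$-valued $A$ and $B$, Pinsker's inequality gives
$$I(A;B\mid\mathbf Z)\ge\tfrac12\,\mathbb E\bigl[\operatorname{Cov}(A,B\mid\mathbf Z)^2\bigr].\tag{2}$$

Let $m\ge3$ be odd, and let $\mathbf S=(S_1,\dots,S_m)$ be independent uniform signs. Put
$$g(s)=\frac{2\prod_is_i+\operatorname{Maj}(s)}{30},\qquad P(x,y\mid s)=\frac{(1+g(s)x)(1+g(s)y)+\xi(s)xy}{4}.$$
In the null network $\xi=0$, and the edges are $S_i\to X$ and $S_i\to Y$. In an alternative network, $\xi$ is any function with values $\pm1/2000$, and the edge $X\to Y$ is added. All other variables are isolated.

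*The edge between $X$ and $Y$.* For $\mathbf Z\subseteq\mathbf S$,
$$\operatorname{Cov}(X,Y\mid\mathbf Z)=\operatorname{Var}(g\mid\mathbf Z)+\mathbb E[\xi\mid\mathbf Z].$$
If $\mathbf Z=\mathbf S$, its absolute value is $1/2000$. Otherwise $\mathbb E\operatorname{Var}(g\mid\mathbf Z)$ is at least the square of the top Fourier coefficient of $g$, and so at least $1/900$. The mean covariance then exceeds $1/2000$. By (2), this edge has constant margin in every alternative.

*The edge between $S_i$ and $X$.* Let $\mathbf Z_0=\mathbf Z\cap\mathbf S$, and put
$$\alpha=\mathbb E[g\mid\mathbf Z_0,S_i],\qquad\beta=\mathbb E[g^2+\xi\mid\mathbf Z_0,S_i].$$
Write $\partial$ for the difference between the values at $S_i=1$ and $S_i=-1$. Then $\mathbb E\,\partial\alpha=2\,\mathbb E[gS_i]=\Theta(m^{-1/2})$, so $\mathbb E(\partial\alpha)^2=\Omega(1/m)$.

If $Y\notin\mathbf Z$, the conditional covariance is $\partial\alpha/2$. If $Y\in\mathbf Z$, consider
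$$e_y=\mathbb E[X\mid\mathbf Z_0,S_i,Y=y]=\frac{\alpha+y\beta}{1+y\alpha}\in[-\tfrac14,\tfrac14].$$
Here $\alpha=(e_++e_-)/(2-e_++e_-)$, which is Lipschitz on this range. Hence $(\partial e_+)^2+(\partial e_-)^2=\Omega((\partial\alpha)^2)$. The conditional covariance is $\operatorname{Var}(S_i\mid\mathbf Z)\,\partial e_y/2$, and all probabilities of $(S_i,Y)$ given $\mathbf Z_0$ are bounded below by a constant. In both cases (2) gives margin $\Omega(1/m)$. The edge between $S_i$ and $Y$ is symmetric.

*Indistinguishability.* Choose the signs of $\xi$ independently and uniformly. If the $N$ observed values of $\mathbf S$ are distinct, the data have the same conditional law as under the null. The total variation distance is therefore at most $N^2/2^{m+1}$. Success with probability $2/3$ requires $N=\Omega(2^{m/2})$. Take $m$ to be an odd integer near a sufficiently small constant times $1/\lambda$. ∎

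## Appendix D: Proof of Theorem 4

Let $r=\lfloor(d+1)/3\rfloor\ge3$. Implied constants may depend on $r$. We may assume $\lambda\ge\ln^{-2}n$. The networks built for that value also serve for smaller $\lambda$, and their exponential error term is absorbed by the polynomial one.

Let $a$ be a sufficiently large integer constant. Let $L=\Theta(\ln(1/\lambda))$ be a large integer, fixed in Section D.6. Put
$$w=2^L,\qquad\Pi=L^a,\qquad\Gamma=L^{a+1}.$$
Let $K$ be the power of two in $[w/L^a,\,2w/L^a)$, and let $k=K/8$. All these numbers are at most polylogarithmic in $n$.

### D.1. The graph

We first define a layered circuit. Layer $t\ge1$ has gates $(t,j)$ for $0\le j<w_t$, where
$$w_t=\min\{w,\,2^{\lfloor(t-1)/\Pi\rfloor}\}.$$
The parents of $(t+1,j)$ are
$$(t,\ j\bmod w_t)\quad\text{and}\quad\bigl(t,\ (j\oplus2^{t\bmod L})\bmod w_t\bigr),$$
where $\oplus$ is bitwise exclusive or. Each gate has at most two parents and four children.

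Replace each gate by a *block* of $r$ nodes forming a complete DAG. Draw an edge from every node of a parent block to every node of its child block. The resulting graph $G$ has in-degree at most $3r-1\le d$ and degree at most $7r-1\le3d$. Use as many layers as fit in $n$ nodes. The fewer than $rw$ remaining nodes are isolated fair bits, and we ignore them.

The *class* of gate $(t,j)$, and of its nodes, is $(t\bmod\Pi,\ j\bmod\Gamma)$. Every class has $n^{1-o(1)}$ gates.

A *short path* is a path with one or two edges in the skeleton. Color the short paths with $O(1)$ colors so that paths of the same color share no node.

A *schedule* $J$ consists of an offset $t_0\in\{-1,\dots,\Pi-2\}$, three residues modulo $\Gamma$, and a color. The set $\mathcal J$ of schedules has size $\Theta(\Pi\Gamma^3)$. A schedule defines the following objects.

- *Window* $m\ge0$ consists of those layers among $t_0+m\Pi$, $t_0+m\Pi+1$, $t_0+m\Pi+2$ that exist.
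- Gate $(t,j)$ and its nodes are *lit* if $t$ is in a window and $j$ has one of the three residues. Given $J$, this depends only on the class.
- A short path is *marked* if it has the chosen color and all its nodes are lit.
- *Epochs* are obtained by cutting the circuit after layer $t_0+m\Pi+\lfloor\Pi/2\rfloor$, for each $m\ge L$.

Every short path is marked by some schedule, and a marked path lies in one window. Epoch 0 contains windows $0,\dots,L$, and every other epoch contains at most one window. An epoch has $O(L+w/\Gamma)=O(K/L)$ lit nodes. For large $L$ it therefore has at most $K/16=k/2$ lit nodes, and at most that many marked paths.

### D.2. Records and masks

Let $\mathbb F$ be the field with $2K$ elements, and fix a set of $K$ of its elements, called *indices*. Draw the following independently and uniformly:

- a schedule $J$;
- a polynomial $f$ over $\mathbb F$ of degree less than $k$;
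- a bit $U_i$ for every index $i$;
- an index $i_v$ for every node $v$ lit by $J$.

*Record* $i$ is the triple $(i,U_i,f(i))$. A lit node $v$ displays record $i_v$.

Fix $k/2$ field elements that are not indices. Write the values of $f$ at these points as a bit string $(s,z)$, where $z$ is the last two bits. The string $s$ has at least $k$ bits. The *mask* of epoch $e$ is
$$\mu_e=A_es+b_e+z\in\mathbb F_2^2.$$
The binary matrices $A_e$ and vectors $b_e$ are parameters of the network. For fixed parameters, any $k$ distinct records determine $f$, and hence all masks.

Order the marked paths in a fixed way, with earlier windows first. In each epoch, the first marked path whose two ends have equal indices is *active*, if such a path exists.

### D.3. The hidden computation

**Lemma 4.** *For every choice of the parameters, the gates can be given states of $O(L)$ bits, each a randomized function of its parents' states, that generate the objects of Section D.2 with the stated joint law. Moreover:*

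1. *Every state contains $J$ and the mask of its epoch. A lit gate also holds the records of its nodes, and identifies the active path if that path meets its block.*
2. *The bits $U_i$ occur in states only inside complete records. Everything else in the states, including the positions of the records, is a function of randomness independent of $U$.*
3. *Which records a gate holds is determined by $J$ and the indices $i_v$ of its own epoch.*

**Proof:** Call $O(L)$ bits a word. Consider a stretch of layers of width at least $w'$, a power of two. Any $L$ consecutive steps there can simulate an exchange along a chosen dimension of a hypercube with $w'$ processors. Any fixed permutation of $O(w')$ words takes $O(L)$ such exchanges, by Beneš routing (Leighton, 1992).

It follows that a circuit on words with fan-in and fan-out two, size $O(w')$ and depth $h$ can be evaluated in $O(hL^2)$ layers, with $O(1)$ words per gate. Its inputs and outputs may occupy any prescribed columns, $O(1)$ to a column.

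We use two standard families of circuits, each of size $m(\log m)^{O(1)}$ and depth $(\log m)^{O(1)}$:

- Sorting and prefix computation on $m$ words (Batcher, 1968; Leighton, 1992). These give batched table lookup, removal of duplicates, and selection of the first word with a given property.
- Polynomial interpolation and evaluation at $m$ points of a field (Bini & Pan, 1994, with the multiplication of Cantor & Kaltofen, 1991).

For large $a$, each computation below therefore fits in $\Pi/3$ layers.

The root draws $J$ and a uniform $\mu_0$. All gates copy $J$, so their program may depend on it. All gates of epoch 0 copy $\mu_0$. During epoch 0 the circuit keeps the list of records displayed so far, and a bit saying whether a path has been active.

Just before window $m$, the circuit draws the indices of that window and looks them up in the list. Once an index has been found to be new, it creates one record for it, with a fresh bit as $U_i$ and a fresh field element as $f(i)$. It then determines the active path, if any, and routes the results to the columns from which the window will copy them.

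Window 0 has width one, so the root does this work by itself. For $1\le m\le L$, the work involves $O(m+2^m/\Gamma)$ words and a circuit of size $O(2^m)$. The available width is at least $2^{m-1}$.

After window $L$ the width is $w$, and the list has at most $k/2$ records. Extend it to exactly $k/2$ by creating records for the first unused indices. Draw $s$ uniformly and put $z=\mu_0+A_0s+b_0$. This prescribes independent uniform values at $k$ distinct points. The interpolating polynomial $f$ is therefore uniform, whatever $J$ and the indices were.

Still within epoch 0, evaluate $f$, create the remaining records, and arrange all $K$ records in a fixed order. Then compute $\mu_1$ and send it to every column.

Each later epoch carries the table and $(s,z)$ forward. It prepares its window by lookup, discards the data for that window afterwards, and computes the next mask. All these circuits have size $O(w)$ when $a$ is large.

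Property 1 holds by construction. Property 2 holds because a bit $U_i$ is only ever copied with its record. Property 3 holds because records are routed according to indices alone, and the table enters each later epoch in a fixed order. ∎

### D.4. The network and its margin

Identify the states with elements of $\mathbb Z_Q$, for an odd prime $Q=2^{O(L)}$. Give each node a sign $\varepsilon_v\in\{\pm1\}$ as a further parameter. The variable at node $v$ has four components:

1. The schedule $J$.
2. Its record if it is lit, and a blank otherwise.
3. A *share* $x_v\in\mathbb Z_Q$. Independently for each block, the shares are uniform subject to $\sum_v\varepsilon_vx_v$ being the state of the gate.
4. An *edge bit* $u_v\in\mathbb F_2$.

To define the edge bits, assign distinct coordinates of the mask $\mu_e$ to the edges of the active path of epoch $e$. If some edge of an active path points into $v$, set
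$$u_v=\sum_{v'\to v\text{ on the path}}\bigl(u_{v'}+\text{mask bit of }v'\to v\bigr).$$
Otherwise $u_v$ is a fresh uniform bit.

A block determines the state of its gate. Given all earlier blocks, the law of a block thus depends only on its parent blocks. Since each block is a complete DAG, the distribution factorizes according to $G$. Each variable has $2^{O(L)}$ values.

**Lemma 5.** *Let $\pi$ be a short path with ends $X,Y$, and let $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$. If $\pi$ has a middle node, suppose that it belongs to $\mathbf Z$ exactly when it is a collider. Then, for all values of the parameters,*
$$I(X;Y\mid\mathbf Z)\ge\frac1{15K|\mathcal J|}.$$

**Proof:** Fix a schedule $j$ that marks $\pi$. Let $\mathcal E$ be the event $\{J=j,\ i_X=i_Y\}$, which has probability $p=1/(K|\mathcal J|)$.

Let $O$ consist of $\mathbf Z$, $J$, and the indices, if any, displayed by $X$ and $Y$. It adds to $\mathbf Z$ only a function of $X$ and a function of $Y$. The chain rule therefore gives $I(X;Y\mid\mathbf Z)\ge I(X;Y\mid O)$.

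Let $R$ be the set of indices of the records that are displayed by a node of $\mathbf Z$ or held by a gate whose whole block lies in $\mathbf Z$. These records are determined by $O$.

*Dependence through the table.* The shares of a proper subset of a block are uniform and independent of the states. By Lemma 4(2), once the randomness other than $U$ is fixed, $R$ is fixed and $O$ depends on $U$ only through $(U_i)_{i\in R}$. On $\mathcal E\cap\{i_X\notin R\}$, the bit $U_{i_X}$ is therefore uniform given $O$, and both $X$ and $Y$ display it. Thus
$$I(X;Y\mid O)\ge\ln2\cdot P(\mathcal E,\ i_X\notin R).\tag{3}$$

*Dependence through the edge bits.* Let $\mathcal A\subseteq\mathcal E$ be the event that $J=j$ and $\pi$ is active. Let $\mathcal K$ be the sure event if $\mathbf Z$ contains a whole block from the epoch of $\pi$ under $j$. Otherwise let $\mathcal K=\{|R|\ge k\}$. On $\mathcal E\cap\mathcal K$, the value of $O$ determines the mask of $\pi$.

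Marked paths share no node, so under $J=j$ the edge bits of $\pi$ affect nothing outside $\pi$. Condition on the entire computation and on $\mathbf Z$. Each of $u_X$ and $u_Y$ is then uniform, and they are independent if $\pi$ is not active. If $\pi$ is active, $u_X+u_Y$ equals the sum of its mask bits, plus the observed middle bit in the collider case.

It follows that on $\mathcal E\cap\mathcal K$,
$$\bigl|\operatorname{Cov}\bigl((-1)^{u_X},(-1)^{u_Y}\mid O\bigr)\bigr|=P(\mathcal A\mid O).$$
By (2) and Cauchy–Schwarz,
$$I(X;Y\mid O)\ge\frac{P(\mathcal A\cap\mathcal K)^2}{2p}.\tag{4}$$

*One of the two bounds is large.* There are at most $K/16$ other marked paths in the epoch. Given $\mathcal E$, each has equal end indices with probability $1/K$. So $P(\mathcal A\mid\mathcal E)\ge7/8$.

We also claim that $P(i_X\in R,\ \mathcal K^c\mid\mathcal E)\le1/8$. This is trivial when $\mathcal K$ is the sure event. Otherwise, Lemma 4(3) shows that $R$ is independent of $(i_X,i_Y)$ given $J=j$. Since $|R|<K/8$ on $\mathcal K^c$, the claim follows.

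Hence either $P(i_X\notin R\mid\mathcal E)\ge3/8$ or $P(\mathcal K\mid\mathcal E)\ge1/2$. In the first case (3) gives $(3\ln2/8)p$. In the second case $P(\mathcal A\cap\mathcal K)\ge3p/8$, and (4) gives $9p/128$. Both exceed $p/15$. ∎

### D.5. Indistinguishability

Choose all $A_e$, $b_e$ and $\varepsilon_v$ independently and uniformly. Give each class a fixed set of variable names, and assign them to its nodes by an independent uniform bijection. This defines a random network $P$.

Let $P_0$ be the distribution in which $J$ and the displayed records are as in Section D.2, while all shares and edge bits are independent and uniform. Being lit depends only on $J$ and the class, so $P_0$ does not depend on the naming or the parameters.

Let $\mathcal D$ be the set of vectors $\alpha$ over $\mathbb Z_Q$, indexed by names, for which $\varepsilon_v\alpha_v$ is constant on every block.

**Lemma 6.** $\sum_{\alpha\ne0}\Pr[\alpha\in\mathcal D]^2\le n^{2-r+o(1)}$.

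**Proof:** First consider one class, with $B$ blocks. The *profile* of $\alpha$ counts its entries in each of the sets $\{0\},\{\pm1\},\{\pm2\},\dots$. Members of $\mathcal D$ have profiles of the form $(rh_0,rh_1,\dots)$. Put $h=B-h_0$ and $m=\binom B{h_0,h_1,\dots}$.

The set $\mathcal D$ contains exactly $2^hm$ vectors with this profile. The total number of vectors with this profile is
$$2^{rh}\binom{rB}{rh_0,rh_1,\dots}\ge(2^hm)^r.$$
By symmetry they are all equally likely to lie in $\mathcal D$. So the profile contributes at most $(2^hm)^{2-r}$ to the sum.

For $h\ge1$ we have $2^hm\ge(2B/h)^h$. There are at most $Q^h$ profiles with a given $h$, and at most $(B+1)^Q$ in all. The sum over nonzero vectors is therefore at most
$$QB^{2-r}+\sum_{2\le h\le\sqrt B}\bigl(QB^{(2-r)/2}\bigr)^h+(B+1)^Q2^{-\sqrt B}.$$
This is $n^{2-r+o(1)}$, because $Q$ is at most polylogarithmic and $B=n^{1-o(1)}$.

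The classes are independent. The full sum, including $\alpha=0$, is thus a product of $\Pi\Gamma=n^{o(1)}$ factors, each at most $1+n^{2-r+o(1)}$. Subtracting 1 gives the claim. ∎

**Lemma 7.** *For every fixed $\phi$ with values in $[-1,1]$, the average of $|\mathbb E_P\phi-\mathbb E_{P_0}\phi|$ over the random network is at most $n^{-(r-2)/2+o(1)}+2^{-k/2}$.*

**Proof:** Write a case as $(x,y)$, where $x$ lists the shares and $y$ lists everything else. Let $P_1$ be $P$ with the shares replaced by independent uniform ones.

*From $P$ to $P_1$.* Let $\hat\phi_y(\alpha)$ be the Fourier coefficients of $x\mapsto\phi(x,y)$. Given $y$ and all states, $x$ is uniform on an affine subspace. On that subspace every character outside $\mathcal D$ has mean zero. Hence
$$|\mathbb E_P\phi-\mathbb E_{P_1}\phi|\le\mathbb E_{y\sim P}\sum_{\alpha\in\mathcal D\setminus\{0\}}|\hat\phi_y(\alpha)|.$$

Average the right side over the $A_e$ and $b_e$, on which $\mathcal D$ does not depend. The masks become uniform and independent of each other and of $J$, $f$, $U$ and the indices. Each mask bit is used on at most one edge, so all edge bits become independent and uniform. The averaged law of $y$ is therefore its law under $P_0$, for every naming and all signs.

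Now average over the naming and signs. The result is
$$\mathbb E_{y\sim P_0}\sum_{\alpha\ne0}\Pr[\alpha\in\mathcal D]\,|\hat\phi_y(\alpha)|.$$
By Cauchy–Schwarz, Parseval's identity and Lemma 6, this is at most $n^{-(r-2)/2+o(1)}$.

*From $P_1$ to $P_0$.* Fix the naming. Let $F(s,\nu)$ be the mean of $\phi$ given $s$ when the shares are uniform and epoch $e$ uses the mask $\nu_e+z$. Then
$$\mathbb E_{P_1}\phi=\mathbb E_s\,F\bigl(s,(A_es+b_e)_e\bigr).$$
As $s$ varies, the vectors $(A_es+b_e)_e$ are uniform and pairwise independent. This average of at least $2^k$ bounded terms therefore has mean $\mathbb E_{P_0}\phi$ and variance at most $2^{-k}$. ∎

### D.6. Completion of the proof

Choose the largest $L$ with $15K|\mathcal J|\le1/(2\lambda)$. Since $K|\mathcal J|=\Theta(2^LL^{3a+3})$, we obtain
$$L=\Theta(\ln(1/\lambda)),\qquad q\le\lambda^{-O(1)},\qquad k\ge\frac1{\lambda\ln^{O(1)}(1/\lambda)}.$$
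By Lemma 5, every network has adjacency and orientation margin $2\lambda$.

For a given DAG and finite state spaces, the unfaithful tables have Lebesgue measure zero (Meek, 1995). Conditional mutual information is continuous in the tables. We may therefore replace each network by a strictly positive, faithful network on the same graph, with both margins at least $\lambda$ and within total variation distance $2^{-k}$. Since $(r-2)/2\ge(d-7)/6$, the bound of Lemma 7 remains at most
$$\delta:=n^{-(d-7)/6+o(1)}+\exp\Bigl(-\frac1{\lambda\ln^C(1/\lambda)}\Bigr)$$
for a suitable $C$.

Answer each query by $\mathbb E_{P_0}\phi$ whenever that answer is valid, and by $\mathbb E_P\phi$ otherwise. Fix the algorithm's random choices, and consider its run when all answers come from $P_0$. The queries and the output of that run do not depend on the network. By Markov's inequality and a union bound, the actual run differs from it with probability at most $M\delta/\tau$.

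Each class has $n^{1-o(1)}$ names. A given edge of $G$ therefore receives a given pair of names with probability at most $n^{-2+o(1)}$. So a fixed output of at most $E$ pairs contains an expected fraction at most $En^{-2+o(1)}$ of the edges. Adding the two bounds proves Theorem 4. ∎
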